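# Worst-Case Limits of Holdout Tuning for Last Layer Retraining with Noisy or Ignored Domain Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for worst-group accuracy commonly train a grid of last layers on data whose domain labels are noisy or ignored, and let a clean holdout choose one. We determine what this protocol can guarantee for two classes and two domains, with arbitrary features in $\mathbb R^m$ and unlimited training data and computation. Suppose that each minority group has prior $\pi_0$, that some linear classifier has worst-group error at most $\delta$, and that domain labels flip with example-dependent probabilities in $[p_1,p_2]$. The answer is governed by $r=\lambda\delta/(2\pi_0)$, where $\lambda=(p_2-p_1)/(1-p_1-p_2)$. Ignoring the labels corresponds to $\lambda=1$.

For $r\le1$ and small $\pi_0$ and $\delta$, the optimal worst-case error in excess of $\delta$ is asymptotically $r$ without tuning. It is asymptotically $r/(1+r)$ for **every** grid size between a large constant and $e^{cm}$, and an iterated form of RAD-UW attains this plateau. When also $\lambda\ge2\pi_0$, the optimal excess for any grid size $M\le e^{m^2}$ has order $rM^{-1/m}$.

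## 1 Introduction

Last layer retraining (LLR) repairs a pretrained model by fitting a new linear classifier to its embeddings. A common target is worst-group accuracy (WGA), where a group is a pair consisting of a class and a domain. The standard tools are downsampling (DS) and upweighting (UW), both of which depend on domain labels.

Stromberg et al. (2024) study how DS and UW deteriorate when these labels are noisy. Their remedy, regularized annotation of domains with upweighting (RAD-UW), discards the labels and upweights the examples that a first classifier gets wrong. A clean holdout then selects three hyperparameters. In their experiments little is lost by discarding the labels, and they leave tuning without a clean holdout as an open question.

We ask how far any method that follows this protocol can go. The method may use any loss, any annotator and any number of stages. We count only the candidates that it offers to the holdout.

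### 1.1 Our Contributions

We work in the population setting with the group priors of Stromberg et al., and we place no restriction on the distribution of the embeddings. For $r\le 1$, and with $\pi_0$ and $\delta$ as small as each theorem specifies, we prove the following.

(i) **A lower bound for all tuned methods.** Improving on the excess error $r/(1+r)$ by a fixed factor requires $e^{\Omega(m)}$ candidates or $\Omega(m/\pi_0)$ cleanly annotated examples (Theorem 3.2).

(ii) **A matching method.** An iterated form of RAD-UW comes within a factor $1+O(\varepsilon)$ of this bound in $O(\varepsilon^{-2})$ rounds, in every dimension (Theorems 3.3 and 4.1).

(iii) **The rate beyond the plateau.** For $\lambda\ge2\pi_0$ and $M\le e^{m^2}$, the optimal excess has order $rM^{-1/m}$. For large $M$ it is attained by downsampling and tuning only the random seed (Theorem 3.4).

In particular, ignoring domain labels can be very costly. Under symmetric noise of any level below $1/2$, it can lower the guaranteed WGA from about $1-2\pi_0$ to about $1/2$ (Corollary 3.5).

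### 1.2 Related Works

Kirichenko et al. (2023) retrain the last layer on group-balanced data, and Welfert et al. (2024) analyze such methods for Gaussian groups with clean labels. Liu et al. (2021), LaBonte et al. (2023) and Stromberg et al. (2024) replace training annotations by the mistakes or disagreements of auxiliary models. Idrissi et al. (2022) observe that annotated validation data are important for model selection. Sohoni et al. (2022) give upper bounds when a few clean annotations are available.

Another line of work protects all sufficiently large groups with one annotation-free classifier (Hashimoto et al., 2018). Martinez et al. (2021) show that this goal can force a trivial classifier. Zhai et al. (2021) show that deterministic classifiers cannot improve on empirical risk minimization for it, and they boost randomized ones. Closest to our upper bound is the proportionally fair randomized classifier of Krishnaswamy et al. (2021). From it we take the idea of controlling unknown groups through a first-order inequality.

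Lamy et al. (2019) and Wang et al. (2020) study fairness with noisy group labels. Our noise model is a two-sided form of the bounded noise of Massart and Nédélec (2006), and our weights adapt the correction of Natarajan et al. (2013). Producing a list and checking it on trusted data is the semi-verified model of Charikar et al. (2017).

**Our work** accounts for the selection step, which bounds for a single annotation-free classifier do not cover. We know of no earlier sharp bound on WGA in terms of the size of the tuning grid. The proofs use the alternating moment curve of Gale (1956), the step of Frank and Wolfe (1956), and the sampling argument of Clarkson and Shor (1989).

## 2 Problem Setup

An example has an embedding $X\in\mathbb R^m$ with $m\ge3$, a class $Y\in\{0,1\}$, a domain $D\in\{R,B\}$ and a noisy domain label $\tilde D$. A linear classifier is a map $h(x)=\mathbb 1\{w^Tx+b>0\}$. Write $e_h(x,y)=\mathbb 1\{h(x)\ne y\}$, and write $\mu(f)$ for $\int f\,d\mu$.

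For a group $g=(y,d)$, let $\pi^g$ be its prior and let $\sigma_g$ be the law of $(X,Y)$ within it. The worst-group error is
$$\mathrm{WGE}(h)=1-\mathrm{WGA}(h)=\max_g\sigma_g(e_h).$$

**Assumption 2.1.** The minority groups $(0,R)$ and $(1,B)$ each have prior $\pi_0\in(0,1/6]$. The other two groups each have prior $1/2-\pi_0$.

**Assumption 2.2.** Some linear classifier $h^*$ has $\mathrm{WGE}(h^*)\le\delta$, where $\delta\in(0,1/8]$.

### 2.1 Domain Noise

Human annotation errors vary with the example (Wei et al., 2022), so we allow a range of flip probabilities.

**Assumption 2.3.** Almost surely $p_1\le P(\tilde D\ne D\mid X,Y,D)\le p_2$, where $0\le p_1\le p_2\le1/2$ and $p_1<1/2$.

An *instance* is a law of $(X,Y,D,\tilde D)$ that satisfies these three assumptions. Set
$$\lambda=\frac{p_2-p_1}{1-p_1-p_2},\qquad r=\frac{\lambda\delta}{2\pi_0},\qquad \tau=\frac r{1+r},\qquad \zeta=1-\max\{2\pi_0,\delta\}.$$

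Symmetric noise of known level has $\lambda=0$. Annotation-free methods correspond to $(p_1,p_2)=(0,1/2)$, so that $\lambda=1$. Every lower bound for that range applies to them, and they can run any method for that range by drawing $\tilde D$ from a fair coin.

Unless stated otherwise, we assume $0<r\le1$. Then $r/2\le\tau\le1/2$ and $r(1-\tau)=\tau$.

### 2.2 Holdout Tuning

**Definition 2.4.** A *method with grid size $M$* receives $\pi_0,\delta,p_1,p_2$ and the law of $(X,Y,\tilde D)$. It outputs at most $M$ linear classifiers, possibly at random. Its score is the smallest WGE among them.

The *optimal excess* $\mathcal E(M)$ is the infimum of all $t$ for which some such method scores at most $\delta+t$, with probability at least $2/3$, on every instance.

This score models an unlimited clean holdout that is used for selection.

## 3 Theoretical Guarantees

We begin with what can be done without tuning. For $g=(y,d)$, define the observable functional
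$$\mu_g(f)=\frac{\mathbb E\big[\mathbb 1\{Y=y\}\,(\mathbb 1\{\tilde D=d\}-p_1)\,f(X,Y)\big]}{\pi^g\,(1-p_1-p_2)}.$$
Let $\mathcal F$ be the set of linear classifiers with $\mu_g(e_h)\le\delta+\lambda\delta/(2\pi^g)$ for all four groups.

**Proposition 3.1.** For any $r\ge0$, we have $\mu_g=\sigma_g+\nu_g$, where $\nu_g$ is a nonnegative measure with $\nu_g(e_{h^*})\le\lambda\delta/(2\pi^g)$. Hence $h^*\in\mathcal F$. Every $h\in\mathcal F$ has error at most $\delta+r$ on the minority groups and at most $\delta+r/2$ on the majority groups.

*Proof.* Let $\rho=P(D=d\mid X,Y)$ and $\tilde\rho=P(\tilde D=d\mid X,Y)$. Assumption 2.3 gives
$$\rho(1-p_2)+(1-\rho)p_1\le\tilde\rho\le\rho(1-p_1)+(1-\rho)p_2.$$
This rearranges to
$$\rho\le\frac{\tilde\rho-p_1}{1-p_1-p_2}\le\rho+\lambda.$$
Thus $0\le\nu_g\le\frac{\lambda}{2\pi^g}P(\,\cdot\mid Y=y)$. The error of $h^*$ on class $y$ is an average of two group errors, so it is at most $\delta$. The remaining claims follow from $\sigma_g\le\mu_g$ and $1-2\pi_0\ge4\pi_0$. ∎

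Our main lower bound allows the method an additional clean sample, which it may use in any way.

**Theorem 3.2 (Lower bound).** Let $\varepsilon\in(0,1]$ and $m\ge12/\varepsilon$. Suppose that $\delta\le\varepsilon/16$ or $\delta\le\tau/4$. There is a finite family of instances with the following property.

Choose an instance uniformly from the family. Give any method with grid size $M$ an additional $n$ independent copies of $(X,Y,D,\tilde D)$. With probability at least
$$1-2M\exp\big(4\pi_0n-\varepsilon^3m/96\big),$$
every classifier that it outputs satisfies
$$\mathrm{WGE}\ge\delta+(1-\varepsilon)\,\zeta\,\frac r{1+r}.$$
If arbitrary nonlinear classifiers may be output, the same statement holds with $r/2$ in place of $r/(1+r)$.

*Proof Sketch.* We build a small region on which every linear classifier has error at least about $\tau$. Exponentially many classifiers attain the minimum, and their mistakes are nearly independent. One of them is $h^*$, and within the region the minority lies where $h^*$ is correct. The noise is chosen so that the annotations reveal nothing about this choice. Appendix A gives the details.

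For $r>1$, one can apply the theorem with $\delta$ lowered to $2\pi_0/\lambda$. This gives WGE at least $(1-\varepsilon)/2$, so the restriction $r\le1$ excludes only cases where these methods cannot guarantee much better than guessing.

**Theorem 3.3 (Plateau).** Without tuning,
$$(1-2\pi_0-4\delta)\,r\le\mathcal E(1)\le r.$$
If $\varepsilon\in(0,1]$, $\pi_0,\delta\le\varepsilon/16$ and $2^{35/\varepsilon^2}\le M\le\frac14e^{\varepsilon^3m/96}$, then
$$(1-2\varepsilon)\frac r{1+r}\le\mathcal E(M)\le(1+2\varepsilon)\frac r{1+r}.$$

So the holdout asymptotically divides the excess error by $1+r$, and a grid whose size does not depend on $m$ already achieves this. The next result describes larger grids.

**Theorem 3.4 (All grid sizes).** For every $M\ge1$,
$$\tfrac1{11}\,r\,M^{-1/(m-2)}\le\mathcal E(M)\le35\,(r+\delta)\,M^{-1/(m+1)}.$$
In particular, if $\lambda\ge2\pi_0$ and $M\le e^{m^2}$, then $\mathcal E(M)$ is within universal constant factors of $rM^{-1/m}$.

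Theorems 3.3 and 3.4 are proved in Appendices B and C. We now return to the symmetric noise studied by Stromberg et al.

**Corollary 3.5 (Cost of ignoring domain labels).** Let $\delta=2\pi_0\le1/8$ and $\varepsilon\in(0,1]$. Suppose that domain labels flip independently of the example, with an unknown probability $p\le\bar p$, where $\bar p<1/2$ is known.

(a) A method that uses the labels scores at most $(1+\varepsilon)2\pi_0$ with grid size $\lceil1/(4\varepsilon\pi_0(1-2\bar p))\rceil$.

(b) For every $p$, each annotation-free method with grid size at most $\frac14e^{\varepsilon^3m/96}$ scores at least $(1-\varepsilon)/2$ on some instance, with probability at least $1/2$.

*Proof.* For (a), cover $[0,\bar p]$ by subintervals of length at most $2\varepsilon\pi_0(1-2\bar p)$. For each one, output a member of the corresponding set $\mathcal F$ if there is one. The subinterval containing $p$ has $r\le\varepsilon\delta$, so Proposition 3.1 applies.

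For (b), apply Theorem 3.2 with $\lambda=1$ and $n=0$. Here $\tau=1/2$ and $\zeta=1-\delta$. The method never reads $\tilde D$, so we may replace it by a label with symmetric noise $p$. ∎

Table 1 evaluates the bounds at one choice of parameters.

| Domain labels | $\lambda$ | Lower bound on WGE | Upper bound on WGE |
|---|---|---|---|
| Flip probability in $[0,0.1]$ | $1/9$ | 11.8% | 12% |
| Flip probability in $[0,0.2]$ | $1/4$ | 21.6% | 22% |
| Ignored | $1$ | 51% | 52% |

*Table 1: Limits of the bounds in Theorems 3.2 and 4.1 for $\pi_0=0.01$ and $\delta=0.02$, as $m,M\to\infty$ with $\log M=o(m)$. The last row exceeds 50% because each candidate is a deterministic classifier.*

## 4 Iterated Annotation of Domains

RAD-UW marks an example according to whether one classifier misclassifies it. We replace this binary mark by a running average $u_y\in[0,1]$ of the mistakes of those classifiers that failed on the minority of class $y$.

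Write $\mu_y,\sigma_y,\nu_y$ for the measures attached to that minority group. The weight given to an example with mark $u$ is
$$c(u)=\min\{1,\;1-2\tau+u\}.$$
After a first failure the mark is binary, and for $r<1$ misclassified examples are upweighted by the factor $(1+r)/(1-r)$. This is the form of weighting used by RAD-UW.

**Algorithm 1: Iterated RAD-UW**

*Input:* $\varepsilon\in(0,1]$. Initially $u_0$ and $u_1$ are undefined. Repeat:

1. By a fixed rule, choose $h\in\mathcal F$ such that, for each $y$ with $u_y$ defined,
$$\mu_y\big(c(u_y)\,e_h\big)\le\mu_y\big(c(u_y)\,u_y\big)-\varepsilon(\delta+r)/2.$$
2. If both minority errors of $h$ are at most $(1+\varepsilon)(\delta+\tau)$, return $h$. Otherwise the holdout names a class $y$ whose minority error is larger.
3. If $u_y$ is undefined, set $u_y\leftarrow e_h$. Otherwise set $u_y\leftarrow(1-\varepsilon/4)u_y+(\varepsilon/4)e_h$.

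**Theorem 4.1.** On every instance, Algorithm 1 stops within $35/\varepsilon^2$ rounds and returns a linear classifier with $\mathrm{WGE}\le(1+\varepsilon)(\delta+\tau)$. The same score is achieved by a grid of at most $2^{35/\varepsilon^2}$ classifiers that is fixed before the holdout is consulted.

For exponentially large grids we use downsampling. Let $\mu=\sum_g\mu_g$. When $p_1=0$, sampling from $\mu$ amounts to sampling each annotated group at its own rate.

**Algorithm 2: Downsampling with a tuned seed**

Repeat independently $M$ times:

1. Draw a Poisson sample with intensity $\frac{m+1}{4(\delta+r)}\,\mu$.
2. Output the classifier that minimizes $\|w\|^2+b^2$ subject to $(2y-1)(w^Tx+b)\ge1$ on the sample. If there is none, output $(w,b)=0$.

For $M\ge6e^{m+1}$, Algorithm 2 attains the upper bound of Theorem 3.4.

## 5 Discussion

The results support the central idea of RAD-UW. Upweighting earlier mistakes, when iterated, is asymptotically optimal in the worst case among methods with subexponential grids. They also price the clean holdout: for small $\pi_0$ and $\delta$, giving it up multiplies the optimal excess of such methods by about $1+r$.

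They do not support discarding noisy labels as a general rule. With unlimited training data, the guarantee depends on the noise through $\lambda$, which measures uncertainty about the flip probability. Discarding the labels replaces $\lambda$ by its largest possible value.

It remains open whether $\varepsilon^{-2}$ rounds are needed, and where the plateau lies for more than two domains.

## 6 Broader Impacts and Limitations

A large hyperparameter search should not be read as evidence that the selected model is close to the best possible for a minority group. However, our hard instances are adversarial and lie outside the symmetric mixture model of Stromberg et al. They do not contradict the experiments in that paper, and we report no experiments of our own.

The upper bounds assume the population law and knowledge of $\pi_0,\delta,p_1,p_2$. Step 1 of Algorithm 1 involves the zero-one loss, and we do not claim that it is efficient. The constants are not optimized, so the range of $M$ in Theorem 3.3 is nonempty only for large $m$.

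## References

- Campi, M. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*
- Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *STOC*.
- Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*
- Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.*
- Gale, D. (1956). Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*.
- Hashimoto, T. et al. (2018). Fairness without demographics in repeated loss minimization. *ICML*.
- Idrissi, B. Y. et al. (2022). Simple data balancing achieves competitive worst-group-accuracy. *CLeaR*.
- Kirichenko, P., Izmailov, P. and Wilson, A. G. (2023). Last layer re-training is sufficient for robustness to spurious correlations. *ICLR*.
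- Krishnaswamy, A. et al. (2021). Fair for all: Best-effort fairness guarantees for classification. *AISTATS*.
- LaBonte, T., Muthukumar, V. and Kumar, A. (2023). Towards last-layer retraining for group robustness with fewer annotations. *NeurIPS*.
- Lamy, A. et al. (2019). Noise-tolerant fair classification. *NeurIPS*.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Liu, E. Z. et al. (2021). Just train twice: Improving group robustness without training group information. *ICML*.
- Martinez, N. et al. (2021). Blind Pareto fairness and subgroup robustness. *ICML*.
- Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.*
- Natarajan, N. et al. (2013). Learning with noisy labels. *NeurIPS*.
- Sohoni, N. et al. (2022). BARACK: Partially supervised group robustness with guarantees. arXiv:2201.00072.
- Stromberg, N., Ayyagari, R., Welfert, M., Koyejo, S., Nock, R. and Sankar, L. (2024). Robustness to subpopulation shift with domain label noise via regularized annotation of domains. arXiv:2402.11039.
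- Wang, S. et al. (2020). Robust optimization for fairness with noisy protected groups. *NeurIPS*.
- Wei, J. et al. (2022). Learning with noisy labels revisited: A study using real-world human annotations. *ICLR*.
- Welfert, M., Stromberg, N. and Sankar, L. (2024). Theoretical guarantees of data augmented last layer retraining methods. arXiv:2405.05934.
- Zhai, R. et al. (2021). Boosted CVaR classification. *NeurIPS*.

## Appendix A: Proof of Theorem 3.2

The proof has three steps.

1. Lemma A.1 turns a family of equally accurate classifiers into instances with a common observable law.
2. Lemma A.2 gives a configuration in which mistakes are unavoidable but can be moved.
3. A concentration bound shows that a fixed classifier fails on almost all instances.

### Hiding the minority

Let $Q$ be a law on $\mathbb R^{m-1}\times\{0,1\}$ with balanced classes. Let $\{h_a\}$ be a family of linear classifiers on $\mathbb R^{m-1}$ with zero bias, each having $Q$-error exactly $\beta$ on each class. Assume that
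$$\tau\le\beta\le1/2,\qquad \delta/\beta+2\delta\le1/2.\tag{1}$$
Put $q=2\pi_0$ and $\eta=\zeta\delta/\beta$. Since $\beta\ge\tau$,
$$\eta\lambda=\zeta qr/\beta\le2q,\qquad \eta\lambda(1-\beta)\le\zeta q\le q(1-\delta).\tag{2}$$

Let $Z$ indicate that $(Y,D)$ is a minority group, and let $\tilde Z$ indicate that $(Y,\tilde D)$ is one. Given $Y$, these bits determine $D$ and $\tilde D$.

Draw $Y$ uniformly. Given $Y=y$, draw $X$ and an auxiliary bit $Z'$ as follows.

- **Hard points**, with probability $\eta$. Here $X=(0,X')$ with $X'\sim Q(\cdot\mid y)$, and $Z'$ is an independent Bernoulli($\lambda$) bit.
- **Outliers**, with probability $q\delta$. Here $X=(1-2y,0)$ and $Z'=1$.
- **Anchors**, with probability $1-\eta-q\delta$. Here $X=(2y-1,0)$. The anchors with $Z'=1$ have total conditional probability $q(1-\delta)-\eta\lambda(1-\beta)$.

The last probability is nonnegative by (2). It is at most $1-\eta-q\delta$ because $\eta\le1/2\le1-q$.

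Obtain $\tilde Z$ by flipping $Z'$ with probability $p_2$ if $Z'=1$, and with probability $p_1$ if $Z'=0$. Nothing so far depends on $a$. Finally, instance $a$ sets $Z=0$ at hard points that $h_a$ misclassifies, and $Z=Z'$ everywhere else.

**Lemma A.1.** Each of these laws is an instance, and they share the law of $(X,Y,\tilde D)$. In instance $a$, every classifier $h:\mathbb R^m\to\{0,1\}$ satisfies
$$\mathrm{WGE}(h)\ge\min\big\{1-\delta/\beta-\delta,\;\;\delta+\zeta r\,\Gamma_a(h)\big\},$$
where
$$\Gamma_a(h)=\frac1\beta\max_yQ\big(h(0,X')\ne y,\ h_a(X')=y\ \big|\ Y=y\big).$$
The first term of the minimum is at least $\delta+1/2$.

*Proof.* In each class, the hard points, outliers and anchors carry minority masses $\eta\lambda(1-\beta)$, $q\delta$ and $q(1-\delta)-\eta\lambda(1-\beta)$. These sum to $q$, so Assumption 2.1 holds.

Extend $h_a$ to $\mathbb R^m$ by giving the first coordinate weight one. In a minority group it errs only on outliers, so its error is $\delta$. In a majority group its error is $\eta\beta/(1-q)\le\delta$. Thus Assumption 2.2 holds.

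At hard points that $h_a$ misclassifies, $Z=0$ and
$$P(\tilde Z=1\mid X,Y)=\lambda(1-p_2)+(1-\lambda)p_1=p_2.$$
At all other points the flip probability is $p_1$ or $p_2$ by construction. Thus Assumption 2.3 holds. The law of $(X,Y,\tilde Z)$ was defined without reference to $a$.

If $h$ misclassifies an anchor, its error on that class is at least $1-\eta-q\delta\ge1-\delta/\beta-\delta$. The same bound then holds for one of the two groups in that class. By (1), it is at least $\delta+1/2$.

Otherwise $h$ misclassifies both outliers. Its error on the minority of class $y$ is then
$$\delta+\frac{\eta\lambda}{q}\,Q\big(h(0,X')\ne y,\ h_a(X')=y\mid Y=y\big),$$
and $\eta\lambda/q=\zeta r/\beta$. ∎

### Movable mistakes

Let $k$ be even, let $1\le j\le k/2$, and set $s=k/2-j$. A *circle* consists of the $k$ labeled points $(\phi(2\pi i/k),\,i\bmod2)$ for $i\in\mathbb Z_k$, counted with multiplicity, where
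$$\phi(t)=(1,\cos t,\sin t,\dots,\cos st,\sin st)\in\mathbb R^{2s+1}.$$

**Lemma A.2.** Every linear classifier misclassifies at least $j$ points of a circle. For each $a\in\mathbb Z_k$, some linear classifier with zero bias misclassifies exactly the points $a+2,a+4,\dots,a+2j$. Both claims also hold when all labels are reversed.

*Proof.* Along the curve $\phi$, the score of a linear classifier is a trigonometric polynomial of degree at most $s$. After subtracting a small positive constant, it is nonzero at all $k$ points and gives the same predictions. It has at most $2s$ roots, so the prediction changes across at most $2s$ edges of the cycle $\mathbb Z_k$.

The label changes across all $k$ edges. Hence at least $k-2s=2j$ edges have a misclassified endpoint. Each point lies on two edges, so at least $j$ points are misclassified.

The points $a+2,\dots,a+2j$ are pairwise nonadjacent. Flipping their labels gives a sequence that changes across exactly $2s$ edges. Let $t_1,\dots,t_{2s}$ be the midpoint angles of these edges. The product $\prod_l\sin((t-t_l)/2)$ is a trigonometric polynomial of degree $s$ that changes sign exactly at these angles. It or its negative realizes the sequence.

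Neither argument depends on which parity has label one. ∎

### Completing the proof

Take
$$k=2\lceil2/\varepsilon\rceil,\qquad j=\lceil\tau k\rceil,\qquad\beta=j/k,\qquad L=\lfloor m/(2k)\rfloor.$$
Then $4/\varepsilon\le k\le6/\varepsilon$, $1\le j\le k/2$ and $\tau\le\beta\le\tau+\varepsilon/4$. Also $L\ge\max\{1,\varepsilon m/12-1\}$.

We check (1). If $\delta\le\varepsilon/16$, then $\delta/\beta\le\delta k\le3/8$ and $2\delta\le1/8$. If $\delta\le\tau/4$, then $\delta/\beta$ and $2\delta$ are both at most $1/4$.

Form $L$ blocks, each consisting of a circle and a copy with reversed labels. Give each of the $2L$ circles its own coordinates. This uses at most $2L(k-1)\le m-1$ coordinates. Let $Q$ be uniform on the $2kL$ labeled points.

For $a\in\mathbb Z_k^L$, Lemma A.2 gives a classifier $h_a$ with zero bias whose mistakes, in both circles of block $\ell$, are $a_\ell+2,\dots,a_\ell+2j$. Each block has $k$ points and $j$ mistakes in each class. So $h_a$ has error $\beta$ on each class, and Lemma A.1 applies.

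Fix a linear classifier $h$ and draw $a$ uniformly. In each block, fix $2j$ points that $h$ misclassifies. Let $\xi_\ell$ be the fraction of those in block $\ell$ that $h_a$ classifies correctly. The $\xi_\ell$ are independent, lie in $[0,1]$ and have mean $1-\beta$.

Bounding the maximum over classes by the average gives $\Gamma_a(h)\ge L^{-1}\sum_\ell\xi_\ell$. By Hoeffding's inequality,
$$P\big(\Gamma_a(h)<1-\beta-\varepsilon/4\big)\le e^{-\varepsilon^2L/8}\le2e^{-\varepsilon^3m/96}.\tag{3}$$
Outside this event,
$$r\,\Gamma_a(h)\ge r(1-\tau-\varepsilon/2)\ge(1-\varepsilon)\,r(1-\tau)=(1-\varepsilon)\tau.$$
Lemma A.1 then gives $\mathrm{WGE}(h)\ge\delta+(1-\varepsilon)\zeta\tau$.

Now consider a method with $n$ clean examples. Condition on its internal randomness and on the values of $(X,Y,Z',\tilde Z)$ for these examples. All of these are independent of $a$.

Let $N$ be the number of hard examples with $Z'=1$. Only their $N$ bits $Z$ can depend on $a$. So all outputs lie in a set of at most $M2^N$ classifiers that does not depend on $a$. By (2),
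$$\mathbb E\,2^N=(1+\eta\lambda)^n\le e^{4\pi_0n}.$$
A union bound using (3) proves the first claim.

For nonlinear classifiers take $j=k/2$. Then $\beta=1/2$, and (1) holds because $\delta\le1/8$. All points of a circle now have the same embedding, so every classifier misclassifies $j$ of them. The same argument applies, and outside the event in (3) we have $r\,\Gamma_a(h)\ge r(1/2-\varepsilon/4)\ge(1-\varepsilon)r/2$. ∎

## Appendix B: Proofs of Theorems 4.1 and 3.3

The main step shows that if the marks are large on the minority, then $h^*$ has small weighted error.

**Lemma B.1.** For each class $y$ and every measurable function $u$ with values in $[0,1]$,
$$\mu_y\big(c(u)(u-e_{h^*})\big)\ge\sigma_y(u)-\delta-\tau.$$

*Proof.* Write $c=c(u)$, which lies in $[0,1]$, and write $e=e_{h^*}$. By Proposition 3.1,
$$\sigma_y(u)-\mu_y\big(c(u-e)\big)=\sigma_y\big(u-c\,(u-e)\big)+\nu_y\big(c\,(e-u)\big).$$
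Here and below, $c$ multiplies the expression in parentheses.

Where $e=0$, the first integrand is $u\max\{0,2\tau-u\}\le\tau^2$. Where $e=1$, it is $u+c\,(1-u)\le1$. So the first integral is at most $\tau^2+\delta$.

Where $e=0$, the second integrand is nonpositive. Where $e=1$, it is at most $(1-2\tau+u)(1-u)\le(1-\tau)^2$. Since $\nu_y(e)\le r$, the second integral is at most $r(1-\tau)^2=\tau(1-\tau)$.

The two bounds sum to $\delta+\tau$. ∎

*Proof of Theorem 4.1.* Put $\alpha=\delta+r$. Once defined, $u_y$ is a convex combination of error functions of members of $\mathcal F$ that failed on the minority of class $y$. Therefore
$$\mu_y(u_y)\le\alpha,\qquad\sigma_y(u_y)>(1+\varepsilon)(\delta+\tau).$$
Lemma B.1 and the inequality $\delta+\tau\ge\alpha/2$ show that $h^*$ meets all requirements of Step 1. That step is therefore always feasible.

Let $\psi(u)=\int_0^uc(v)\,dv$, and consider the potential $\mu_y(\psi(u_y))$. Since $0\le\psi(u)\le u$, it lies in $[0,\alpha]$.

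The function $c$ is 1-Lipschitz, and $(e_h-u_y)^2\le e_h+u_y$. So an averaging update changes the potential by at most
$$\frac\varepsilon4\,\mu_y\big(c(u_y)(e_h-u_y)\big)+\frac{\varepsilon^2}{32}\,\mu_y\big((e_h-u_y)^2\big)\le-\frac{\varepsilon^2\alpha}8+\frac{\varepsilon^2\alpha}{16}=-\frac{\varepsilon^2\alpha}{16}.$$
Each class is thus named at most $1+16/\varepsilon^2$ times. The number of rounds is at most $3+32/\varepsilon^2\le35/\varepsilon^2$.

The returned classifier passes the test on both minority groups. By Proposition 3.1, its majority errors are at most $\delta+r/2\le\delta+\tau$.

Finally, the classifier chosen in a round depends only on the observable law and on the sequence of classes named so far. Run the algorithm along every binary sequence of length less than $\lfloor35/\varepsilon^2\rfloor$, discarding branches where Step 1 is infeasible. This gives a fixed grid of at most $2^{35/\varepsilon^2}$ classifiers that contains the returned one. ∎

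*Proof of Theorem 3.3.* Proposition 3.1 gives $\mathcal E(1)\le r$.

For the lower bound on $\mathcal E(1)$, fix a unit vector $v$. Under $Q$, let $X'$ be uniform on $\{v,-v\}$, with an independent uniform class. Take $h_a(x)=\mathbb 1\{a\,v^Tx>0\}$ for $a=\pm1$, so that $\beta=1/2$.

Any $h$ misclassifies one of the two labeled points at $v$. One of the two classifiers $h_a$ is correct there, and for that $a$ we have $\Gamma_a(h)\ge1$. Lemma A.1 gives
$$\mathrm{WGE}(h)\ge\min\{1-3\delta,\ \delta+\zeta r\}\ge\delta+(1-2\pi_0-4\delta)r.$$
The two instances look the same to the method. On one of them, it therefore suffers this error with probability at least $1/2$.

For the plateau, the range of $M$ forces $m\ge12/\varepsilon$. Theorem 3.2 with $n=0$ gives $\mathcal E(M)\ge(1-\varepsilon)\zeta\tau\ge(1-2\varepsilon)\tau$.

If $r\le\varepsilon$, then $\mathcal E(M)\le r\le(1+\varepsilon)\tau$. If $r>\varepsilon$, then $\delta\le r/16\le\tau$, and Theorem 4.1 gives $\mathcal E(M)\le\tau+\varepsilon(\delta+\tau)\le(1+2\varepsilon)\tau$. ∎

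## Appendix C: Proof of Theorem 3.4

**Lower bound.** Under $Q$, let $X'$ be uniform on the unit sphere of $\mathbb R^{m-1}$, with an independent uniform class. For each unit vector $a$, let $h_a(x)=\mathbb 1\{a^Tx>0\}$. Lemma A.1 applies with $\beta=1/2$. Averaging over the two classes gives
$$\Gamma_a(h)\ge Q\big(h(0,X')\ne h_a(X')\big).$$

Set $\gamma=M^{-1/(m-2)}/7$ and fix $h$. The classifiers $h_a$ and $h_{a'}$ disagree with probability $\angle(a,a')/\pi$. By the triangle inequality, all $a$ with $\Gamma_a(h)<\gamma$ lie in one cap of angular radius $\varphi=2\pi\gamma<1$.

This cap has normalized measure at most $\frac12\sin^{m-2}\varphi\le1/(2M)$. Indeed, the substitution $\sin t=\sin\varphi\,\sin t'$ gives
$$\int_0^\varphi\sin^{m-3}t\,dt\le\sin^{m-2}\varphi\int_0^{\pi/2}\sin^{m-3}t'\,dt'.$$

Thus, for uniform $a$, all $M$ candidates have $\Gamma_a\ge\gamma$ with probability at least $1/2$. Since $\zeta\ge2/3$, Lemma A.1 gives
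$$\mathcal E(M)\ge\zeta r\gamma\ge\tfrac1{11}\,rM^{-1/(m-2)}.$$

**Upper bound.** We follow the sampling argument of Clarkson and Shor (1989). Campi and Garatti (2008) prove a related bound for random convex programs. Put
$$\bar m=m+1,\qquad\alpha=\delta+r,\qquad t=\frac{\bar m}{4\alpha},\qquad\kappa=e\,(6/M)^{1/\bar m}.$$
Since $\bar m\ge4$, we have $8\kappa\le35M^{-1/\bar m}$. It suffices to show $\mathcal E(M)\le8\alpha\kappa$. For $\kappa>1$ this follows from Proposition 3.1, so assume $\kappa\le1$.

Identify a labeled point with the vector $z=(2y-1)(x,1)\in\mathbb R^{\bar m}$. Let $G$ be the set of points that $h^*$ classifies correctly. For a finite multiset $S$ in $G$, let $v(S)$ be the vector of least norm with $v^Tz\ge1$ for all $z\in S$. The constraints are feasible: lower the bias of $h^*$ slightly and rescale.

By the Karush–Kuhn–Tucker conditions, $v(S)$ is a nonnegative combination of active constraints. By Carathéodory's theorem for cones, at most $\bar m$ of them are needed. Call such a set a *basis*. Every submultiset of $S$ that contains a basis has the same solution as $S$.

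Let $\Pi$ be a Poisson process with intensity $\Lambda=(t/\kappa)\,\mu|_G$. The Mecke formula (Last and Penrose, 2017, Chapter 4) states that, for nonnegative measurable $f$,
$$\mathbb E\sum_{z\in\Pi}f(z,\Pi-z)=\int\mathbb Ef(z,\Pi)\,d\Lambda(z),$$
where $\Pi-z$ removes one copy of $z$.

Take $f(z,S)=\mathbb 1\{v(S)^Tz<1\}$. Only points of a fixed basis of $\Pi$ can contribute to the sum, so the left side is at most $\bar m$. Hence
$$\mathbb E\,\mu\{z\in G:\ v(\Pi)^Tz<1\}\le\bar m\kappa/t=4\alpha\kappa.$$
By Markov's inequality, this mass is at most $8\alpha\kappa$ with probability at least $1/2$. Since $\sigma_g\le\mu$ and $\sigma_g(G^c)\le\delta$ for every group, the classifier $v(\Pi)$ then has WGE at most $\delta+8\alpha\kappa$.

Retain each point of $\Pi$ independently with probability $\kappa$, and call the result $\Pi'$. This is a Poisson process with intensity $t\mu|_G$. Given $\Pi$, it contains a basis with probability at least $\kappa^{\bar m}$, and in that case $v(\Pi')=v(\Pi)$.

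Proposition 3.1 gives $\mu(G^c)\le4\alpha$. So a sample drawn by Algorithm 2 avoids $G^c$ with probability at least $e^{-4\alpha t}=e^{-\bar m}$. Conditional on this event, it has the law of $\Pi'$.

Each candidate therefore has WGE at most $\delta+8\alpha\kappa$ with probability at least
$$\tfrac12(\kappa/e)^{\bar m}=3/M.$$
All $M$ candidates fail with probability at most $e^{-3}<1/3$, which proves the upper bound.

For the last claim of the theorem, $\lambda\ge2\pi_0$ gives $\delta\le r$. When $\log M\le m^2$, the quantities $M^{-1/(m-2)}$ and $M^{-1/(m+1)}$ differ by a factor of at most $e^{27/4}$. ∎
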